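# Regression on solutions gives graph neural networks with a projection layer interior-point convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing graph neural networks (MPNNs) can simulate interior-point methods (IPMs) for convex quadratic programs. In practice, however, they are often trained simply to predict the solution, without imitating an algorithm. Here, we show that such training suffices. We consider an MPNN that alternates a node-wise prediction with a projection onto the primal-dual equality constraints, which costs one linear system. The labels are bounded, $\varepsilon$-optimal points of the central path. Suppose that each iteration nearly minimizes the squared error to the labels among the functions of its own features. We prove that, for every distribution over instances with $n$ variables, the network then returns an exactly feasible, $\varepsilon$-optimal solution with high probability after $\widetilde{\mathcal O}(\sqrt n\log(1/\varepsilon))$ iterations. Four features per node suffice, and the bound depends only logarithmically on the size of the labels. Moreover, a table-based network of this kind can be learned from a sample of size polynomial in $n$ and $\log(1/\varepsilon)$. For problems with only sign constraints, exact regression combined with a fixed averaging rule attains Nesterov's rate without solving linear systems.

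## 1 Introduction

*Message-passing graph neural networks* (MPNNs) are popular proxies for optimization solvers, since the variables and constraints of an instance form a graph (Gasse et al., 2019; Cappart et al., 2023). Their theory mainly concerns expressivity. Suitable weights approximate the solutions of linear and quadratic programs (Chen et al., 2023; 2024) or simulate an *interior-point method* (IPM) (Qian et al., 2024).

For *linearly constrained quadratic programs* (LCQPs), Qian and Morris (2025) propose two iterative architectures. The first is supervised with the iterates of an IPM. The second is supervised only with the solution, and its predictions are projected to preserve feasibility. The second is much more accurate on their generic instances. However, no iteration bound is known for it.

There are reasons to doubt that such a bound exists. A shallow network generally cannot predict the solution, so its loss remains large in the early iterations. In addition, the classical analysis of IPMs relies on controlled step lengths and on proximity to the central path. The squared error mentions neither.

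**Present work.** We show that regression on solutions is itself an algorithm with the iteration complexity of an IPM, up to logarithmic factors. Our architecture predicts a primal-dual pair and projects it onto the equality constraints. It has no step length, barrier schedule, neighborhood, or feasible starting point. The projection leaves feasible points unchanged, so it does not optimize on its own.

The first three results below hold for every distribution whose labels are central-path points with entries at most $R$. All guarantees are in distribution.

1. If every iteration has inverse-polynomially small *excess* squared loss, then $\mathcal O(\sqrt n\log n\,\log(nR^2/(\varepsilon\delta)))$ iterations give a feasible, $\varepsilon$-optimal solution with probability at least $1-\delta$ (Theorem 1).
2. A table-based network with this guarantee can be trained by averaging labels. The sample size and the number of operations are polynomial in $n$, $\log(nR^2/\varepsilon)$, and $1/\delta$ (Theorem 2).
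3. For exact regression on the entire history, the factor $\log n$ disappears. If the data determine all but $k$ variables up to a bounded factor, then $\log(1/\varepsilon)$ is multiplied by $\sqrt k$ instead of $\sqrt n$ (Theorem 3).
4. If there are only sign constraints, exact node-wise regression with a fixed averaging rule has expected error $\mathcal O(1/T^2)$ after $T$ message-passing steps (Theorem 4).

### 1.1 Related work

**Machine learning for convex optimization.** Convergence guarantees for learned solvers are usually inherited from a classical method. Heaton et al. (2023) use such a method as a safeguard, and Banert et al. (2024) bound the deviation from one. Gao et al. (2024) learn to solve the linear systems inside an IPM.

Closest to our training scheme is greedy learning to optimize. Fahy et al. (2024) minimize the objective at the next iterate over a class of updates containing gradient descent. Häusner et al. (2026) greedily fit the subproblems of an alternating minimization scheme. Wittig et al. (2026) study when trained MPNNs learn graph algorithms such as Bellman–Ford. We know of no earlier result that derives an interior-point iteration bound from regression on solutions.

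**Interior-point methods.** The $\mathcal O(\sqrt n\log(1/\varepsilon))$ bound is due to Renegar (1988) for linear programs. It was extended to quadratic programs by Monteiro and Adler (1989) and Kojima et al. (1989), among others. We use the monotonicity of the optimality conditions, as these works do, and a potential function, in the tradition of Karmarkar (1984). We do not improve their worst-case bound.

**Conditional means as algorithms.** Querying at a mean goes back to the center-of-gravity method (Levin, 1965; Newman, 1965). Conditional means minimize all Bregman losses simultaneously (Banerjee et al., 2005), a fact that also underlies omniprediction (Gopalan et al., 2022). Our potential resembles the square-root criterion that Kearns and Mansour (1999) use to analyze decision trees as boosting algorithms. Fitting each iteration on the states produced by its predecessors is the forward training of Ross and Bagnell (2010).

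### 1.2 Background

**Notation.** Let $[n]:=\{1,\dots,n\}$ with $n\ge2$. Norms are Euclidean, logarithms are natural, and $\circ$ denotes the entrywise product. All maps are assumed measurable.

**MPNNs.** An LCQP is encoded as a graph with variable nodes, constraint nodes, and one global node (Qian and Morris, 2025). Message passing produces a feature vector $h_i$ for each variable $i$. A *readout*, shared by all variables, maps $h_i$ to a prediction.

**Convex optimization problems.** An LCQP instance is
$$\min_{x\in\mathbb R^n} f(x):=\tfrac12x^\top Qx+c^\top x\quad\text{such that}\quad Ax=b,\ x\ge0,$$
where $Q\succeq0$ and $A\in\mathbb R^{m\times n}$ has full row rank. Let
$$\mathcal L:=\{(x,s)\mid Ax=b,\ s=Qx+c-A^\top\lambda\text{ for some }\lambda\}.$$
For any two points of $\mathcal L$,
$$\langle x-x',s-s'\rangle=(x-x')^\top Q(x-x')\ge0.\tag{1}$$
A pair $(x,s)$ *solves* the instance if it lies in $\mathcal L$, is nonnegative, and satisfies $x^\top s\le\varepsilon$. By weak duality, $x$ is then feasible and $\varepsilon$-optimal.

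**Labels.** Put $\mu:=\varepsilon/(n+1)$. The *label* of an instance is its central-path point $z^\star=(x^\star,s^\star)\in\mathcal L$, defined by $x^\star,s^\star>0$ and $x_i^\star s_i^\star=\mu$. This is the point at which a path-following IPM aims when run to duality gap $n\mu$.

In Theorems 1–3, $\mathcal D$ is any distribution over instances with $n$ variables whose labels exist and have entries at most $R$. We write $K:=R/\sqrt\mu\ge1$. Each node label $z_i^\star=(x_i^\star,s_i^\star)$ lies in the compact convex set
$$\Omega:=\{(x,s)\in(0,R]^2\mid xs\ge\mu\}.$$

## 2 Learning to solve convex optimization problems by regression

Here, we describe the architecture and its training, and state the guarantees. The proofs are in Appendix A.

**The projection layer.** Given a positive prediction $z=(x,s)$, the layer returns the unique $\Delta z=(\Delta x,\Delta s)$ with
$$z+\Delta z\in\mathcal L,\qquad s\circ\Delta x+x\circ\Delta s=0.\tag{2}$$
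This linear system has the same matrix as a Newton step of an IPM. Its right-hand side only restores the equalities, so $\Delta z=0$ for $z\in\mathcal L$. The global node computes one sum,
$$\Gamma:=\sum_{i=1}^n(x_is_i-\Delta x_i\Delta s_i).$$
The feature vector $h_i$ contains
$$(x_i,\ s_i,\ \Delta x_i,\ \Gamma).\tag{3}$$
It may also contain arbitrary further embeddings computed by message passing.

**Training.** Every iteration regresses on the same label. In expectations involving a node $i$, the instance is drawn from $\mathcal D$ and $i$ is uniform in $[n]$.

> **Algorithm 1: Training by regression on solutions.**
> Set $z_i^{(0)}:=(R,R)$ for all $i$. For $t=0,\dots,T-1$:
> 1. Solve (2) at $z^{(t)}$ and form the features $h_i^{(t)}$.
> 2. Fit a readout $g_t$ with values in $\Omega$, using the loss $\mathbb E\|g_t(h_i^{(t)})-z_i^\star\|^2$.
> 3. Set $z_i^{(t+1)}:=g_t(h_i^{(t)})$.
>
> At inference, skip step 2 and return $z^{(T)}+\Delta z^{(T)}$.

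The *excess loss* of iteration $t$ is its loss minus the smallest loss attained by any function of $h_i^{(t)}$. It equals
$$\mathbb E\|z_i^{(t+1)}-\hat z_i^{(t+1)}\|^2,\qquad\text{where}\quad \hat z_i^{(t+1)}:=\mathbb E[z_i^\star\mid h_i^{(t)}].$$
A sufficiently wide multi-layer perceptron, followed by projection onto $\Omega$, can make the excess loss arbitrarily small (Hornik, 1991). This holds even when the loss itself is necessarily large.

**Near-optimal regression solves LCQPs.** The following is our main result.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\delta\in(0,1)$ and*
$$T\ge C\sqrt n\,\log n\,\log(nK/\delta).$$
*Suppose that the features contain (3) and that each of the $T$ iterations has excess loss at most $\theta^{12}\mu/K^4$, where $\theta=\delta/\mathrm{poly}(n)$ is defined in (7). Then the output solves an instance drawn from $\mathcal D$ with probability at least $1-\delta$.*

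The theorem does not depend on how the readouts were obtained. In particular, they may share their weights and receive $t$ as an input.

The idea is that $w_i=\sqrt{x_is_i-\mu}$ measures the remaining uncertainty about variable $i$. This function is concave and vanishes on labels, so conditioning on further information reduces it on average. By (1), the projected point provides a linear inequality that the label satisfies. The current prediction violates this inequality by an amount proportional to at least $\|w\|^2$, and regression must therefore change the prediction. The factor $\sqrt n$ arises from comparing $\|w\|_2$ with $\|w\|_1$.

**Learning from finitely many instances.** The features (3) have constant dimension, which makes the regression tractable. A *table readout* rounds these features and returns the average training label of the resulting cell, rounded up to a geometric grid. The grids depend only on $n,\mu,R,\delta$; see Appendix A.4.

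**Theorem 2.** *Let $\delta\in(0,1)$. Run Algorithm 1 with table readouts and $T=\mathcal O(\sqrt n\log n\log(nK/\delta))$ on $\mathrm{poly}(n,\log K,1/\delta)$ independent labeled instances from $\mathcal D$. With probability at least $1-\delta$ over the sample, the trained network solves a new instance from $\mathcal D$ with probability at least $1-\delta$. Training takes $\mathrm{poly}(n,\log K,1/\delta)$ operations in exact real arithmetic.*

**Predictors with global information.** Next, consider the idealized limit in which the network sees the entire history and regresses exactly. Formally, let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be $\sigma$-fields on the instances, and let $z^{(t)}=\mathbb E[z^\star\mid\mathcal F_t]$. We require that $\Delta z^{(t)}$ is $\mathcal F_{t+1}$-measurable.

**Theorem 3.** *For such a predictor, the expected number of iterations $t$ at which $z^{(t)}+\Delta z^{(t)}$ does not solve the instance is $\mathcal O(\sqrt n\log(nK))$. Suppose, in addition, that $x_i^{(0)}s_i^{(0)}\le\kappa\mu$ always holds for all but at most $k$ variables, where $k,\kappa\ge1$. Then this expected number is*
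$$\mathcal O\big(\sqrt k\,\log(nK)+\sqrt n\,\log(n\kappa)\big).$$

The condition on variable $i$ holds whenever $\mathcal F_0$ determines $x_i^\star$ up to a factor $\kappa$. Thus, predictable variables reduce the iteration bound without being treated separately.

**Removing the projection layer.** Finally, consider distributions over instances without equality constraints, with bounded data and bounded minimizers. Here, we use a minimizer $x^\star$ as the label. Following the averaging scheme of Auslender and Teboulle (2006), put $\alpha_t:=2/(t+2)$ and $x^{(0)}=v^{(0)}=0$, and iterate
$$\begin{aligned}y^{(t)}&:=(1-\alpha_t)v^{(t)}+\alpha_tx^{(t)},\\ x_i^{(t+1)}&:=\mathbb E[x_i^\star\mid h_i^{(t)}],\\ v^{(t+1)}&:=(1-\alpha_t)v^{(t)}+\alpha_tx^{(t+1)}.\end{aligned}$$
The features $h_i^{(t)}$ contain $x_i^{(t)}$ and $(Qy^{(t)}+c)_i$, which requires one message-passing step.

**Theorem 4.** *If $Q\preceq LI$ almost surely, then $v^{(T)}$ is feasible for every $T\ge1$, and*
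$$\mathbb E\big[f(v^{(T)})-f(x^\star)\big]\le\frac{2L\,\mathbb E\|x^\star\|^2}{(T+1)^2}.$$

This is the rate of Nesterov (1983), although the network is not given $L$ and takes no explicit gradient step.

### 2.1 Complexity analysis

With the features (3), one iteration of Algorithm 1 consists of one linear system, one global sum, and $n$ readouts. In exact arithmetic, the linear system can be solved in $\mathcal O(m+n)$ message-passing steps by conjugate gradients, following Qian and Morris (2025). Since the system is indefinite, the method should be applied to its normal equations.

The output always lies in $\mathcal L$. Hence, failures can be detected in $\mathcal O(n)$ operations by checking the signs and the duality gap.

## 3 Conclusion

We showed that least-squares regression on solutions, combined with a projection layer, attains the iteration complexity of IPMs up to logarithmic factors. This holds for every distribution of LCQPs with bounded central-path labels, and polynomially many samples suffice. Supervision with IPM trajectories is therefore not needed for this guarantee.

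The results have limitations. Unlike the feasible architecture of Qian and Morris (2025), ours predicts dual variables and uses a projection that depends on the prediction. We do not prove that gradient-based training reaches the excess loss required by Theorem 1. The polynomial in Theorem 2 has a large degree, and we report no experiments. Guarantees outside the training distribution remain open.

## A Omitted proofs

Here, we prove Theorems 1–4. In Sections A.1–A.5, we divide $x,s,b,c$ by $\sqrt\mu$. Thus, $\mu=1$, $R=K$, and $\Omega\subseteq[1/K,K]^2$.

### A.1 Two basic inequalities

Fix $\sigma\in(0,1)$ and put $\mu_0:=1-\sigma^2$. For $z=(x,s)$ and $z'=(x',s')$ in $\Omega$, define
$$w(z):=\sqrt{xs-\mu_0},\qquad \ell(z,z'):=\frac{sx'+xs'-2\mu_0}{2w(z)},\qquad \xi(z,z'):=\frac{sx'-xs'}{2\sqrt{xs}}.$$
Both $\ell$ and $\xi$ are affine in $z'$, and $\ell(z,z)=w(z)$. Since $xs\ge1$, we have
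$$\sigma\le w(z)\le K,\qquad xs\le w(z)^2/\sigma^2.\tag{4}$$

**Lemma 5.** *For $z,z'\in\Omega$, we have $\ell(z,z')>0$ and*
$$w(z')^2+\xi(z,z')^2\le\ell(z,z')^2.\tag{5}$$
*In particular, $w$ is concave on $\Omega$.*

*Proof.* Put $r:=\sqrt{xs}$ and $r':=(sx'+xs')/(2r)$. Then $r'^2-\xi^2=x's'$, so $r,r'\ge1$. Hence $\ell=(rr'-\mu_0)/w(z)>0$. Moreover,
$$(rr'-\mu_0)^2-(r^2-\mu_0)(r'^2-\mu_0)=\mu_0(r-r')^2\ge0.$$
Therefore, $\ell^2\ge r'^2-\mu_0=w(z')^2+\xi^2$. Finally, $w$ is the pointwise minimum of the affine functions $\ell(z,\cdot)$, so it is concave. ∎

Now fix an instance and a prediction $z\in\Omega^n$ with projection step $\Delta z$. Put
$$w_i:=w(z_i),\qquad\rho_i:=\sqrt{s_i/x_i}\,\Delta x_i,\qquad N^2:=\|w\|^2+\|\rho\|^2.$$
By (2), $\Delta x_i\Delta s_i=-\rho_i^2$, so $N^2=\Gamma-n\mu_0$.

**Lemma 6.** *Let $\ell_i:=\ell(z_i,z_i^\star)$ and $\xi_i:=\xi(z_i,z_i^\star)$. Then*
$$\langle w,\ell\rangle-\langle\rho,\xi\rangle\le\tfrac12\big(\|w\|^2-\|\rho\|^2+n\sigma^2\big).\tag{6}$$
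*Moreover, $\sqrt n\,\sigma\le N\le3\sqrt nK^2$. If $N<1$, then $z+\Delta z$ solves the instance.*

*Proof.* Define $r_i,r_i'$ as in Lemma 5, for the pair $z_i,z_i^\star$. Multiply the $i$th primal coordinate by $s_i/r_i$ and the $i$th dual coordinate by $x_i/r_i$. This preserves primal-dual products. The label becomes $(r'+\xi,r'-\xi)$, and $z+\Delta z$ becomes $(r+\rho,r-\rho)$. Thus, (1) gives
$$\|r'-r\|^2\ge\|\xi-\rho\|^2.$$
Expand both sides and substitute
$$\|r'\|^2-\|\xi\|^2=n,\qquad\langle r,r'\rangle=\langle w,\ell\rangle+n\mu_0,\qquad\|r\|^2=\|w\|^2+n\mu_0.$$
This yields (6).

The numbers $r_i,r_i',|\xi_i|$ lie in $[0,K^2]$. Hence $\|\rho\|\le\|\xi\|+\|r'-r\|\le2\sqrt nK^2$, and the bounds on $N$ follow from (4).

If $N<1$, then $|\rho_i|<1\le r_i$, so $z+\Delta z$ is positive. Its duality gap is $\|r\|^2-\|\rho\|^2\le n+\|w\|^2<n+1$. ∎

### A.2 An affine majorant with a guaranteed decrease

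In Sections A.2–A.4, we use the parameters
$$q:=\max\{2,\log n\},\quad\beta:=\frac q{q+1},\quad\gamma:=\frac1{1600\,q\sqrt n},\quad\theta:=\frac{\delta\gamma}{30000\,qn},\quad\sigma^2:=\theta^3,\quad\zeta:=\theta^4.\tag{7}$$
Note that $\beta\ge2/3$ and $(1-\beta)q=\beta$. The potential is $\sum_iw_i^\beta$. We bound its value at the next prediction by affine functions whose coefficients are available at each node.

**Lemma 7.** *Let $\hat N\in[N,2N]$ and $|\hat\rho_i-\rho_i|\le\zeta N$ for all $i$. There are affine functions $F_i$, with coefficients depending only on $(z_i,\hat\rho_i,\hat N)$, such that $w(\cdot)^\beta\le F_i$ on $\Omega$ and*
$$\sum_iF_i(z_i^\star)\le\beta(1+\zeta)\sum_iw_i^{\beta-1}\ell_i+(1-\beta)\sum_iw_i^\beta-\frac{N^\beta}{400q}+n\theta.\tag{8}$$

*Proof.* Put
$$\eta:=\frac{\hat N^{\beta-2}}{20q},\qquad u_i:=w_i^{\beta-1}+\eta w_i,\qquad e_i:=\eta\hat\rho_i.$$
Write $u_i=w_i^{\beta-1}(1+y_i)$ and $e_i=w_i^{\beta-1}v_i$. Since $w_i\le N$ and $\|\hat\rho\|\le N+\sqrt n\,\zeta N\le2N$, we have
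$$0\le y_i=\eta w_i^{2-\beta}\le\frac1{20q},\qquad|v_i|=\eta|\hat\rho_i|w_i^{1-\beta}\le\frac1{10q}.$$
In particular, $k_i:=\sqrt{u_i^2-e_i^2}$ is positive. Define
$$F_i(z'):=\beta\big(u_i\,\ell(z_i,z')-e_i\,\xi(z_i,z')\big)+(1-\beta)k_i^{-q}.$$

*Majorization.* By Cauchy–Schwarz and (5),
$$k_iw(z')+e_i\xi(z_i,z')\le u_i\ell(z_i,z').$$
The weighted AM–GM inequality gives $w(z')^\beta\le\beta k_iw(z')+(1-\beta)k_i^{-q}$. Together, these show that $w(z')^\beta\le F_i(z')$.

*The terms involving the label.* We have $|\xi_i|\le\ell_i$ and $\eta N\le N^{\beta-1}\le w_i^{\beta-1}$. Hence
$$\eta\langle\rho-\hat\rho,\xi\rangle\le\zeta\sum_iw_i^{\beta-1}\ell_i.$$
With (6), this gives
$$\sum_i(u_i\ell_i-e_i\xi_i)\le(1+\zeta)\sum_iw_i^{\beta-1}\ell_i+\frac\eta2\big(\|w\|^2-\|\rho\|^2+n\sigma^2\big).\tag{9}$$

*The constant terms.* Let $\tau_i:=2y_i-v_i^2$, so that $|\tau_i|\le1/(10q)$. Then
$$k_i^{-q}=w_i^\beta\big((1+y_i)^2-v_i^2\big)^{-q/2}\le w_i^\beta(1+\tau_i)^{-q/2}.$$
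By the mean value theorem, $(1+\tau_i)^{-q/2}=1-\frac q2\vartheta_i\tau_i$, where $\vartheta_i=(1+\tau')^{-q/2-1}$ for some $|\tau'|\le1/(10q)$. Since $q/2+1\le q$, we have $0.9\le\vartheta_i\le2$. Therefore,
$$k_i^{-q}\le w_i^\beta(1-0.9\,qy_i+qv_i^2).$$
Now use $w_i^\beta y_i=\eta w_i^2$ and $w_i^\beta v_i^2=\eta y_i\hat\rho_i^2\le\eta\hat\rho_i^2/40$. Summing over $i$ yields
$$(1-\beta)\sum_ik_i^{-q}\le(1-\beta)\sum_iw_i^\beta-0.9\,\beta\eta\|w\|^2+0.1\,\beta\eta N^2.\tag{10}$$

*Combining the bounds.* Add $\beta$ times (9) to (10). The terms containing $\eta$ sum to at most
$$-0.3\,\beta\eta N^2+\tfrac12\beta\eta\,n\sigma^2.$$
Since $\eta\ge N^{\beta-2}/(80q)$ and $\beta\ge2/3$, the first term is at most $-N^\beta/(400q)$. Since $\eta\le N^{\beta-2}$, $N^2\ge n\sigma^2$, and $n\sigma^2\le1$, the second term is at most
$$(n\sigma^2)^{\beta/2}\le(n\sigma^2)^{1/3}\le n\theta.$$
This proves (8). ∎

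### A.3 Proof of Theorem 1

We prove a version that also allows rounded features. Call iteration $t$ *accurate* if the following conditions hold.

1. For each instance, there are $\hat N$ and $\hat\rho$ as in Lemma 7 such that $(z_i^{(t)},\hat\rho_i,\hat N)$ is a function of $h_i^{(t)}$.
2. The prediction $z_i^{(t+1)}\in\Omega$ is a function of $h_i^{(t)}$. Except with probability at most $\zeta/K^2$ over the instance and the node, it satisfies, entrywise,
$$(1-\zeta)z_i^{(t+1)}\le\hat z_i^{(t+1)}\le(1+\zeta)z_i^{(t+1)}.\tag{11}$$

**Proposition 8.** *Suppose that $T\ge\gamma^{-1}\log(1000qnK/\delta)$ and that all $T$ iterations are accurate. Then the output solves the instance with probability at least $1-\delta$.*

*Proof.* Let $N_t$ be the value of $N$ at $z^{(t)}$, and define
$$U_t:=\mathbb E\sum_iw(z_i^{(t)})^\beta,\qquad\hat U_t:=\mathbb E\sum_iw(\hat z_i^{(t)})^\beta,\qquad M_t:=\mathbb E\sum_iw(z_i^{(t)})^{\beta-1}\ell(z_i^{(t)},z_i^\star).$$
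Here, $\hat U_t$ is defined for $t\ge1$, and $\hat z_i^{(t)}\in\Omega$ by convexity.

*Step 1: Comparing the three quantities.* We claim that
$$M_t\le(1+\theta)U_t+n\theta\quad(t\ge0),\qquad U_t\le(1+2\theta)\hat U_t+n\theta\quad(t\ge1).\tag{12}$$
For $t=0$, we have $z_i^\star\le z_i^{(0)}$ entrywise, so $M_0\le U_0$.

For $t\ge1$, abbreviate $z=(x,s):=z_i^{(t)}$ and $\hat z:=\hat z_i^{(t)}$. The prediction $z$ is a function of $h_i^{(t-1)}$, and $\ell(z,\cdot)$ is affine. We may therefore replace $z_i^\star$ by $\hat z$ in $M_t$. If (11) holds, then (4) and $\zeta/\sigma^2=\theta$ give
$$\ell(z,\hat z)\le w(z)+\frac{\zeta xs}{w(z)}\le(1+\theta)w(z),\qquad w(\hat z)^2\ge w(z)^2-2\zeta xs\ge(1-2\theta)w(z)^2.$$
The second inequality implies $w(z)^\beta\le(1+2\theta)w(\hat z)^\beta$.

If (11) fails, both $w(z)^\beta$ and $w(z)^{\beta-1}\ell(z,\hat z)$ are at most $K^2/\sigma^2$. This event contributes at most $n\zeta/\sigma^2=n\theta$ to either expectation. This proves (12).

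*Step 2: One iteration.* Apply Lemma 7 at $z^{(t)}$. The coefficients of $F_i$ are bounded functions of $h_i^{(t)}$. Hence
$$\hat U_{t+1}\le\mathbb E\sum_iF_i(\hat z_i^{(t+1)})=\mathbb E\sum_iF_i(z_i^\star).$$
By (8), (12), and $\zeta\le\theta$,
$$\mathbb E\sum_iF_i(z_i^\star)\le(1+3\theta)U_t-\frac{\mathbb E N_t^\beta}{400q}+3n\theta.\tag{13}$$
Hölder's inequality and the choice of $q$ give
$$\sum_iw_i^\beta\le n^{1-\beta/2}\|w\|^\beta\le2\sqrt n\,N^\beta.$$
Thus, $\hat U_{t+1}\le(1+3\theta-2\gamma)U_t+3n\theta$. Using (12) again and $\theta\le\gamma/5$, we obtain
$$U_{t+1}\le(1-\gamma)U_t+6n\theta.$$

*Step 3: The output.* Since $U_0\le nK$, it follows that $U_T\le nKe^{-\gamma T}+6n\theta/\gamma$. Inequality (13) also holds at $t=T$, with $\hat N=N$ and $\hat\rho=\rho$. Its left-hand side is nonnegative. Therefore,
$$\mathbb E N_T^\beta\le400q(2U_T+3n\theta)\le800\,qnKe^{-\gamma T}+\frac{6000\,qn\theta}{\gamma}\le\frac{4\delta}5+\frac\delta5.$$
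By Markov's inequality, $N_T<1$ with probability at least $1-\delta$. Lemma 6 completes the proof. ∎

*Proof of Theorem 1.* The features (3) determine $z_i$, $\rho_i$, and $N$, so the first accuracy condition holds. After normalization, the excess loss is at most $\zeta^3/K^4$. Markov's inequality gives
$$\Pr\big[\|z_i^{(t+1)}-\hat z_i^{(t+1)}\|>\zeta/K\big]\le\zeta/K^2.$$
All entries of $z_i^{(t+1)}$ are at least $1/K$, so the second condition holds as well. Proposition 8 applies. ∎

### A.4 Proof of Theorem 2

Use the parameters (7) with $\delta/2$ in place of $\delta$, and take the smallest integer $T$ allowed by Proposition 8.

*The tables.* Let $G$ be the set of points of $\Omega$ whose coordinates have the form $K(1+\zeta)^{-j}$ with integers $j\ge0$. Then $(K,K)\in G$ and
$$|G|=\mathcal O\big((1+\log K)^2/\zeta^2\big).$$
Let $\hat N$ be the smallest integer power of two that is at least $N$. Let $\hat\rho_i$ be $\rho_i$ rounded towards zero to a multiple of $\zeta\hat N/2$.

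The *cell* of node $i$ is $h_i:=(z_i,\hat\rho_i,\hat N)$, which is a function of (3). By Lemma 6, $\hat N$ takes $\mathcal O(\log(K/\sigma))$ values. For each of them, $\hat\rho_i$ takes $\mathcal O(1/\zeta)$ values. Thus, for predictions in $G$, the number of cells is
$$B=\mathcal O\big(|G|\log(K/\sigma)/\zeta\big).$$
At each iteration, the readout assigns to a cell the average label of the training nodes in it, with both coordinates rounded up to the grid. The result lies in $G$, since $\Omega$ is convex and rounding up preserves $xs\ge1$ and $x,s\le K$. Empty cells receive $(K,K)$.

*Training error.* Under the empirical distribution of the sample, cell averages are exactly the conditional means. Hence every iteration is accurate for this distribution. By Proposition 8, the network fails on at most a $\delta/2$ fraction of the sample.

*Generalization.* The trained network belongs to a fixed class of at most $|G|^{TB}$ networks. Take a sample of size
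$$\mathcal O\left(\frac{TB\log|G|+\log(2/\delta)}{\delta^2}\right)=\mathrm{poly}(n,\log K,1/\delta).$$
Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, the empirical and true failure rates differ by at most $\delta/2$ for every network in the class. This proves the guarantee.

Training solves $T$ linear systems per instance, rounds the features, and averages the labels. These steps take polynomially many operations. ∎

### A.5 Proof of Theorem 3

Here, take $\sigma^2:=1/(100n)$. For $\nu\ge1$, define
$$V_\nu(z):=\sum_i\log\big(1+w(z_i)/\nu\big).$$
Fix $t$. Let $w$, $\rho$, and $N=N_t$ belong to $z^{(t)}$, and put
$$w_i':=w(z_i^{(t+1)}),\qquad\ell_i:=\ell(z_i^{(t)},z_i^{(t+1)}),\qquad\xi_i:=\xi(z_i^{(t)},z_i^{(t+1)}).$$

*Step 1: The prediction must move.* Conditioning on $\mathcal F_{t+1}$ shows that (6) holds for these $\ell$ and $\xi$. Together with (5), it gives
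$$\|\ell-w\|^2\ge\|w'\|^2+\|\xi-\rho\|^2-n\sigma^2.$$
Thus, both $\|w'\|$ and $\|\xi-\rho\|$ are at most $\|\ell-w\|+0.1$. Using $\|\xi\|\le\|\ell\|$, we obtain
$$\|w\|\le\|w'-w\|+\|\ell-w\|+0.1,\qquad\|\rho\|\le\|w\|+2\|\ell-w\|+0.1.$$
Consequently,
$$N\le2\|w'-w\|+4\|\ell-w\|+0.3.\tag{14}$$

*Step 2: Movement reduces the potential.* Put $y_i:=(w_i'-w_i)/(\nu+w_i)$ and
$$D_t:=\sum_i\Big(y_i-\log(1+y_i)+\frac{\ell_i-w_i'}{\nu+w_i}\Big).$$
Both $y_i-\log(1+y_i)$ and $\ell_i-w_i'$ are nonnegative. Since $z^{(t)}$ is a martingale, $\mathbb E[\ell_i\mid\mathcal F_t]=w_i$. Therefore,
$$\mathbb E[D_t\mid\mathcal F_t]=V_\nu(z^{(t)})-\mathbb E[V_\nu(z^{(t+1)})\mid\mathcal F_t].\tag{15}$$

We claim that $D_t\ge10^{-3}$ whenever $N\ge\nu$. Suppose otherwise. Then each $y_i$ lies in $(-1,1/2]$, where $y-\log(1+y)\ge y^2/3$. Hence $\|y\|\le0.055$. Since $\nu+w_i\le2N$, it follows that
$$\|w'-w\|\le0.11N,\qquad\|\ell-w'\|\le0.002N.$$
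Now (14) gives $N\le0.668N+0.3$, which contradicts $N\ge1$.

*Step 3: Counting iterations.* For $j\ge1$, let $\tau_j$ be the first time at which $\|w\|\le2^j$. This is a stopping time, and $\tau_J=0$ for $J:=\lceil\log_2(2\sqrt nK)\rceil$. Sum (15) from $\tau_j$ onwards, with $\nu=2^{j-1}$. Step 2 gives
$$\mathbb E\,\#\{t\ge\tau_j\mid N_t\ge2^{j-1}\}\le1000\,\mathbb E\big[V_\nu(z^{(\tau_j)})\,\mathbf 1_{\{\tau_j<\infty\}}\big].\tag{16}$$
Every $t$ with $N_t\ge1$ is counted in (16) for the smallest $j\ge1$ with $\tau_j\le t$. By Lemma 6, these times include all failures.

At time $\tau_j$, we have $V_\nu\le\|w\|_1/\nu\le2\sqrt n$. Summing (16) over $j\le J$ proves the first bound.

For the second bound, the at most $k$ exceptional variables contribute at most $2\sqrt k$ to $V_\nu(z^{(\tau_j)})$. The set of remaining variables is $\mathcal F_0$-measurable. For each of them, $w(z_i^{(t)})$ is a nonnegative supermartingale by Lemma 5, with initial value at most $\sqrt\kappa$. By optional stopping, the expectation on the right of (16) is at most
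$$\min\big\{2\sqrt n,\ 2\sqrt k+n\sqrt\kappa/\nu\big\}.$$
This is at most $2\sqrt k+1$ for all but $\mathcal O(\log(n\kappa))$ values of $j$. Summing over $j\le J$ completes the proof. ∎

### A.6 Proof of Theorem 4

Conditional means of nonnegative labels are nonnegative, so all iterates are feasible. Put $d^{(t)}:=\nabla f(y^{(t)})$. Since $d_i^{(t)}$ and $x_i^{(t)}$ are functions of $h_i^{(t)}$, the orthogonality of conditional expectations gives
$$\mathbb E\langle d^{(t)},x^{(t+1)}\rangle=\mathbb E\langle d^{(t)},x^\star\rangle\tag{17}$$
and
$$S_t:=\mathbb E\|x^{(t+1)}-x^{(t)}\|^2=\mathbb E\|x^{(t)}-x^\star\|^2-\mathbb E\|x^{(t+1)}-x^\star\|^2.\tag{18}$$
We have $v^{(t+1)}-y^{(t)}=\alpha_t(x^{(t+1)}-x^{(t)})$. Hence $Q\preceq LI$ implies
$$\begin{aligned}f(v^{(t+1)})\le{}&(1-\alpha_t)\big[f(y^{(t)})+\langle d^{(t)},v^{(t)}-y^{(t)}\rangle\big]\\&+\alpha_t\big[f(y^{(t)})+\langle d^{(t)},x^{(t+1)}-y^{(t)}\rangle\big]+\tfrac L2\alpha_t^2\|x^{(t+1)}-x^{(t)}\|^2.\end{aligned}$$
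Let $E_t:=\mathbb E[f(v^{(t)})-f(x^\star)]\ge0$. Take expectations, apply (17), and use convexity in both brackets. This yields
$$E_{t+1}\le(1-\alpha_t)E_t+\tfrac L2\alpha_t^2S_t.$$
We have $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$ for $t\ge1$. Dividing by $\alpha_t^2$, summing, and using (18), we obtain
$$E_T\le\tfrac L2\alpha_{T-1}^2\sum_{t<T}S_t\le\frac{2L\,\mathbb E\|x^\star\|^2}{(T+1)^2}.\qquad∎$$
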